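# A short proof of the lower bounds on individual sequence regret

Claude

*Autonomous unpublished manuscript*

**Abstract** Gofer and Mansour proved a trade-off for online algorithms that follow the gradient of a suitably curved concave potential. If such an algorithm guarantees regret $O(\sqrt Q)$ whenever the quadratic variation is at most $Q$, then its anytime regret is $\Omega(\sqrt Q)$ on every sequence of variation $\Theta(Q)$. We give a short, self-contained proof of this theorem, with the original constants, for every seminorm and for both of the original classes of potentials. The proof uses one concavity inequality and one auxiliary loss sequence. It shows that one of the two hypotheses of the general theorem is redundant, and it also yields the optimal constant in the trade-off.

**Keywords** Online linear optimization · Anytime regret · Regret lower bounds · Quadratic variation · Concave potentials

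## 1 Introduction

A worst-case lower bound shows that an online algorithm does poorly on some loss sequence, but it says nothing about the sequence the algorithm actually meets. Gofer and Mansour (2016) obtained lower bounds that hold for each sequence separately. They considered algorithms that play the gradient of a concave potential with a fixed learning rate $\eta$, such as Randomized Weighted Majority (RWM) and lazy Online Gradient Descent (OGD). Their bounds concern the anytime regret, which is the largest regret on a prefix of the sequence.

Their main result involves two constants attached to a ball of radius $a$. The constant $\rho_1$ measures the regret caused by leaving the ball, and $\rho_2$ measures the curvature of the potential inside it. Their Theorem 5 gives the trade-off when both are positive. Their Theorems 6 and 7 establish it for potentials with negative definite Hessians and for a class of best expert potentials, and their Theorem 10 extends it to other notions of variation. We prove all four statements.

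We keep their starting point: the regret is a sum of two non-negative terms, and the loss path either leaves the ball or stays in it. The rest of the argument is simplified in three ways.

First, we do not locate the learning rate. The original proof discards one regret term at a time, runs the algorithm on two auxiliary sequences, and derives upper and lower bounds on $\eta$. We keep both terms and use a single sequence that ends on the boundary of the ball, where both can be estimated at once. This bounds the sum of two numbers whose product does not depend on $\eta$, and the trade-off becomes the inequality $\min\{x,y\}\ge xy/(x+y)$.

Second, we show that $\rho_1\ge a^2\rho_2/2$ for every potential. The original proof establishes $\rho_1>0$ separately for each class, using continuity and compactness together with strict concavity in one case and positivity of the weights in the other. Both arguments become unnecessary.

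Third, in the best expert setting, the original proof obtains $\rho_2>0$ by analyzing the optimality conditions of a constrained quadratic minimization problem. We replace this analysis with an identity that writes the quadratic form as a sum of squares.

### 1.1 Related work

The trade-off appeared in Gofer and Mansour (2012), and we follow the numbering of the journal version (Gofer and Mansour 2016). We know of no proof other than theirs. Guzmán et al. (2021) gave a short proof that Follow the Regularized Leader with a fixed regularizer has non-negative regret. Their lower bounds also cover convex losses and time-varying regularizers, but do not give the trade-off in terms of quadratic variation.

Several of our ingredients are known. Telescoping a potential is standard (Cesa-Bianchi and Lugosi 2006). Our Lemma 1 and the first part of Theorem 1 follow the reasoning of Gofer and Mansour, and the radial step in our Lemma 2 is akin to their Lemma 2. Sequences that oscillate and then move in a straight line were used by Gravin et al. (2017) for tight worst-case bounds on multiplicative weights; see also Johnson et al. (2025). We borrow that shape and fit the step sizes to a variation budget. The sum of squares is the familiar quadratic form of a graph Laplacian (see Chung 1997).

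### 1.2 Outline

Section 2 fixes the setting. Section 3 derives two lemmas from one inequality, and Sect. 4 completes the proof of the main theorem for both classes of potentials. The remaining sections are consequences: Sect. 5 finds the optimal constant, and Sect. 6 treats other notions of variation.

## 2 Preliminaries

### 2.1 Regret

Let $\mathcal K\subset\mathbb R^N$ be non-empty, compact, and convex. In round $t=1,\dots,T$, an algorithm $A$ plays $\mathbf x_t\in\mathcal K$ and then observes a loss vector $\mathbf l_t\in\mathbb R^N$. Put $\mathbf L_t=\sum_{s\le t}\mathbf l_s$, with $\mathbf L_0=\mathbf 0$, and let $h(\mathbf z)=\min_{\mathbf u\in\mathcal K}\mathbf u\cdot\mathbf z$. Note that $h(\lambda\mathbf z)=\lambda h(\mathbf z)$ for $\lambda\ge0$. The *regret* at time $t$ is
$$R_{A,t}=\sum_{s=1}^t\mathbf x_s\cdot\mathbf l_s-h(\mathbf L_t),$$
and the *anytime regret* is $\max_{t\le T}R_{A,t}$. In the *best expert setting*, $N\ge2$ and $\mathcal K$ is the probability simplex.

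### 2.2 Seminorms and quadratic variation

Fix a seminorm $\|\cdot\|$ on $\mathbb R^N$ that is not identically zero. The *quadratic variation* of a loss sequence is $Q_T=\sum_{t=1}^T\|\mathbf l_t\|^2$. The two main examples are the Euclidean norm and the seminorm
$$\delta(\mathbf v)=\max_{i,j}|v_i-v_j|,$$
for which $Q_T$ is called the *relative quadratic variation*.

### 2.3 Concave potentials

Let $\Phi:\mathbb R^N\to\mathbb R$ be concave and continuously differentiable, with gradient taking values in $\mathcal K$. Throughout, $A$ is the algorithm with learning rate $\eta>0$ that plays
$$\mathbf x_t=\nabla\Phi(\mathbf z_{t-1}),\qquad\text{where }\mathbf z_t=\eta\mathbf L_t .$$
Fix $a>0$ such that $\Phi$ is twice continuously differentiable on the convex set $B=\{\mathbf z:\|\mathbf z\|\le a\}$. At boundary points, second derivatives may be taken from within $B$. Define
$$F(\mathbf z)=\Phi(\mathbf z)-\Phi(\mathbf 0)-h(\mathbf z).$$
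The constants of Gofer and Mansour are
$$\rho_1=\inf_{\|\mathbf z\|\ge a}F(\mathbf z),\qquad \rho_2=\inf_{\mathbf z\in B,\ \|\mathbf l\|=1}\{-\mathbf l^\top\nabla^2\Phi(\mathbf z)\,\mathbf l\}.$$
Concavity gives $\rho_2\ge0$. Moreover, $-\mathbf l^\top\nabla^2\Phi(\mathbf z)\mathbf l\ge\rho_2\|\mathbf l\|^2$ for all $\mathbf z\in B$ and all $\mathbf l$, by scaling if $\|\mathbf l\|>0$ and by concavity otherwise.

## 3 Basic bounds on individual sequence regret

Let $\kappa(\mathbf y,\mathbf z)=\frac{\rho_2}{2}\|\mathbf z-\mathbf y\|^2$ if both $\mathbf y$ and $\mathbf z$ lie in $B$, and let $\kappa(\mathbf y,\mathbf z)=0$ otherwise. For all $\mathbf y,\mathbf z\in\mathbb R^N$,
$$\nabla\Phi(\mathbf y)\cdot(\mathbf z-\mathbf y)\ \ge\ \Phi(\mathbf z)-\Phi(\mathbf y)+\kappa(\mathbf y,\mathbf z).\tag{1}$$
If both points lie in $B$, this follows from Taylor's theorem on the segment joining them. Otherwise it is the tangent inequality for a concave function. We apply (1) first along the loss path, and then along a ray back to the origin.

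**Lemma 1** *For every $t$, we have $R_{A,t}\ge F(\mathbf z_t)/\eta$. If $\mathbf z_0,\dots,\mathbf z_T\in B$, then*
$$R_{A,T}\ \ge\ \frac{F(\mathbf z_T)}{\eta}+\frac{\eta\rho_2Q_T}{2}.\tag{2}$$

*Proof* Sum (1) over the pairs $(\mathbf z_{s-1},\mathbf z_s)$ with $1\le s\le t$, and subtract $\eta h(\mathbf L_t)=h(\mathbf z_t)$. This gives
$$\eta R_{A,t}\ \ge\ F(\mathbf z_t)+\sum_{s=1}^t\kappa(\mathbf z_{s-1},\mathbf z_s).$$
Each summand is non-negative, and it equals $\eta^2\rho_2\|\mathbf l_s\|^2/2$ if the path stays in $B$. $\square$

**Lemma 2** *The function $F$ is non-negative, and $\rho_1\ge a^2\rho_2/2$.*

*Proof* Since $\nabla\Phi(\mathbf y)\in\mathcal K$, inequality (1) implies
$$\Phi(\mathbf y)-\Phi(\mathbf z)\ \ge\ h(\mathbf y-\mathbf z)+\kappa(\mathbf y,\mathbf z).$$
Taking $\mathbf z=\mathbf 0$ gives $F\ge0$. If $\|\mathbf y\|\ge a$, put $\mathbf w=a\mathbf y/\|\mathbf y\|$ and add the inequalities for the pairs $(\mathbf y,\mathbf w)$ and $(\mathbf w,\mathbf 0)$. Both $\mathbf y-\mathbf w$ and $\mathbf w$ are non-negative multiples of $\mathbf y$, so $h(\mathbf y-\mathbf w)+h(\mathbf w)=h(\mathbf y)$. Hence $F(\mathbf y)\ge\kappa(\mathbf w,\mathbf 0)=a^2\rho_2/2$. $\square$

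## 4 Positive anytime regret on every sequence

We can now prove the main result. It contains Theorem 5 of Gofer and Mansour (2016), where $\rho_1>0$ is an additional hypothesis and the conclusion of part (ii) is stated for $Q_T\le Q'$.

**Theorem 1** *Suppose that $\rho_2>0$. Then $\rho_1>0$, and the following hold.*

*(i) For every $\eta>0$ and every loss sequence,*
$$\max_tR_{A,t}\ \ge\ \min\Big\{\frac{\rho_1}{\eta},\ \frac{\eta\rho_2Q_T}{2}\Big\}.$$
*In particular, if $Q_T\ge Q>0$ and $\eta=\sqrt{2\rho_1/(\rho_2Q)}$, then $\max_tR_{A,t}\ge\sqrt{\rho_1\rho_2Q/2}$.*

*(ii) Let $Q'>0$, and suppose that $R_{A,T}\le c\sqrt{Q'}$ on all loss sequences, of any length, with $Q_T\le Q'$. Then on every loss sequence,*
$$\max_tR_{A,t}\ \ge\ \frac{\rho_1\rho_2}{2c}\cdot\frac{\min\{Q_T,Q'\}}{\sqrt{Q'}}.$$
*Thus the anytime regret is $\Omega(\sqrt{Q_T})$ whenever $Q_T=\Theta(Q')$.*

*Proof* Lemma 2 gives $\rho_1>0$.

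(i) If some $\mathbf z_t$ lies outside $B$, then $R_{A,t}\ge\rho_1/\eta$ by Lemma 1. Otherwise, (2) and $F\ge0$ give $R_{A,T}\ge\eta\rho_2Q_T/2$.

(ii) Fix $\mathbf v$ with $\|\mathbf v\|=1$, and put $b=a/\eta$. For a large enough integer $n$, the equation $2n\epsilon^2+b^2/n=Q'$ has a solution $\epsilon\in[0,b]$. Consider the losses
$$\underbrace{\epsilon\mathbf v,\,-\epsilon\mathbf v,\ \dots,\ \epsilon\mathbf v,\,-\epsilon\mathbf v}_{2n\text{ rounds}},\quad\underbrace{\tfrac bn\mathbf v,\ \dots,\ \tfrac bn\mathbf v}_{n\text{ rounds}}.$$
Their quadratic variation is $Q'$. The path $\mathbf z_t$ stays in $B$ and ends at $a\mathbf v$, where $F\ge\rho_1$. By (2),
$$\frac{\rho_1}{\eta}+\frac{\eta\rho_2Q'}{2}\ \le\ c\sqrt{Q'}.\tag{3}$$
Now take any loss sequence, and put $x=\rho_1/\eta$ and $y=\eta\rho_2\min\{Q_T,Q'\}/2$. By (i) and (3),
$$\max_tR_{A,t}\ \ge\ \min\{x,y\}\ \ge\ \frac{xy}{x+y}\ \ge\ \frac{\rho_1\rho_2\min\{Q_T,Q'\}}{2c\sqrt{Q'}}.\qquad\square$$

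The auxiliary losses tend to zero as $n$ grows. The guarantee in (ii) is therefore needed only for losses in an arbitrarily small neighborhood of the origin, and guarantees that assume bounded losses are covered as well.

For each of the two classes of potentials, it remains only to check that $\rho_2>0$.

### 4.1 Negative definite Hessians

**Theorem 2** *Let $\|\cdot\|$ be the Euclidean norm, and let $\nabla^2\Phi$ be negative definite on $B$. Then $\rho_1,\rho_2>0$, and both parts of Theorem 1 hold.*

*Proof* The constant $\rho_2$ is the infimum of a positive continuous function on a compact set. $\square$

### 4.2 Best expert potentials

**Theorem 3** *In the best expert setting, let $\|\cdot\|=\delta$, and let the off-diagonal entries of $\nabla^2\Phi$ be positive on $B$. Then $\rho_1,\rho_2>0$, and both parts of Theorem 1 hold for the relative quadratic variation.*

*Proof* Write $H=\nabla^2\Phi$ and $\mathbf 1=(1,\dots,1)$. Differentiating the identity $\nabla\Phi\cdot\mathbf 1=1$ shows that the symmetric matrix $H$ has zero row sums. Integrating the same identity gives $\Phi(\mathbf z+s\mathbf 1)=\Phi(\mathbf z)+s$, so $H(\mathbf z+s\mathbf 1)=H(\mathbf z)$.

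Every point of $B$ has such a translate in the compact cube $[0,a]^N\subset B$. The off-diagonal entries of $H$ are therefore at least some $m>0$ throughout $B$. Expanding the squares and using the zero row sums, we obtain
$$-\mathbf l^\top H\,\mathbf l=\sum_{i<j}H_{ij}(l_i-l_j)^2\ \ge\ m\,\delta(\mathbf l)^2 .$$
Hence $\rho_2\ge m>0$. $\square$

These are Theorems 6 and 7 of Gofer and Mansour (2016), so the proof of their main result is complete. As an example, RWM has the potential $\Phi(\mathbf z)=-\ln(\frac1N\sum_ie^{-z_i})$. Its off-diagonal Hessian entries are $p_ip_j>0$, where $\mathbf p=\nabla\Phi(\mathbf z)$, so Theorem 3 applies for every $a$.

## 5 The optimal constant and Online Gradient Descent

Inequality (3) bounds the sum of the two regret terms, and so it gives more than we have used.

**Corollary 1** *Under the hypotheses of Theorem 1(ii), we have $c\ge\sqrt{2\rho_1\rho_2}$, and the factor $\rho_1\rho_2/(2c)$ may be replaced by the larger factor*
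$$\gamma=\frac{c-\sqrt{c^2-2\rho_1\rho_2}}{2}=\frac{\rho_1\rho_2}{c+\sqrt{c^2-2\rho_1\rho_2}}.$$

*Proof* Let $\mu\sqrt{Q'}$ be the smaller of the two terms on the left of (3). The other is at most $(c-\mu)\sqrt{Q'}$, and their product is $\rho_1\rho_2Q'/2$. Thus $\mu(c-\mu)\ge\rho_1\rho_2/2$, which forces $c\ge\sqrt{2\rho_1\rho_2}$ and $\mu\ge\gamma$. The bound in Theorem 1(i) is at least $\mu\sqrt{Q'}\min\{1,Q_T/Q'\}$. $\square$

To see that $\gamma$ cannot be improved in general, take the Euclidean norm and $\mathcal K=B$. Lazy OGD (Zinkevich 2003) plays the projection of $-\mathbf z_{t-1}$ onto $\mathcal K$. Its potential is $-\|\mathbf z\|^2/2$ on $B$ and $a^2/2-a\|\mathbf z\|$ elsewhere. Since $h(\mathbf z)=-a\|\mathbf z\|$, we find
$$\rho_1=a^2/2,\qquad\rho_2=1,\qquad F(\mathbf z)\le\min\{a^2/2,\ a\|\mathbf z\|\}.$$
In particular, Lemma 2 is tight.

Projection is 1-Lipschitz, so the reverse of (1) holds with $\frac12\|\mathbf z-\mathbf y\|^2$ in place of $\kappa(\mathbf y,\mathbf z)$. Summing as in Lemma 1 gives
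$$R_{A,t}\le \frac{F(\mathbf z_t)}{\eta}+\frac{\eta Q_T}{2}\qquad(t\le T).$$
Given $c\ge a$, choose $\eta=2\gamma/\sqrt{Q'}$. Then $a^2/(2\eta)+\eta Q'/2=c\sqrt{Q'}$, so the guarantee in Theorem 1(ii) holds. For $0<Q\le Q'$ and a unit vector $\mathbf v$, the losses $\mathbf l_t=(-1)^t\sqrt{Q/T}\,\mathbf v$ have variation $Q$, and
$$\max_tR_{A,t}\le a\sqrt{Q/T}+\gamma\,Q/\sqrt{Q'}.$$
As $T\to\infty$, this tends to the lower bound of Corollary 1.

## 6 Other notions of variation

Let $V_T\ge0$ be a function of the loss sequence such that $Q_T\ge\beta V_T$ on all sequences, for a fixed $\beta>0$. For example, the variation $\sum_t\|\mathbf l_t-\mathbf L_T/T\|_2^2$ of Hazan and Kale (2010) qualifies with the Euclidean norm and $\beta=1$. Theorem 10 of Gofer and Mansour (2016), originally proved by repeating the trade-off argument, follows from Theorem 1 by substitution.

**Theorem 4** *Suppose that $\rho_2>0$.*

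*(i) If $V_T\ge V>0$, then $\max_tR_{A,t}\ge\min\{\rho_1/\eta,\ \eta\rho_2\beta V/2\}$. For $\eta=\sqrt{2\rho_1/(\rho_2\beta V)}$, this bound equals $\sqrt{\rho_1\rho_2\beta V/2}$.*

*(ii) Let $V'>0$. If $R_{A,T}\le c\sqrt{V'}$ on all sequences with $V_T\le V'$, then each of these sequences satisfies*
$$\max_tR_{A,t}\ \ge\ \frac{\rho_1\rho_2\beta}{2c}\cdot\frac{V_T}{\sqrt{V'}}.$$

*Proof* Part (i) follows from Theorem 1(i), since $Q_T\ge\beta V$. For (ii), put $Q'=\beta V'$. Then $Q_T\le Q'$ implies $V_T\le V'$, so Theorem 1(ii) applies with $c/\sqrt\beta$ in place of $c$. Finally, $\min\{Q_T,Q'\}\ge\beta V_T$ whenever $V_T\le V'$. $\square$
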